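# Optimal Proper PAC Learning Extends to the Agnostic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

If the best concept in a class of VC-dimension $d$ has error $\tau$, then the optimal excess error from $n$ examples is of order $\sqrt{\tau d/n}+d/n$. The known algorithms with this guarantee are improper, and for some classes they have to be. For halfspaces, an optimal proper learner is known when $\tau=0$, but the available guarantee for $\tau>0$ is off by logarithmic factors.

We show that noise creates no new obstacle to proper learning. Any learner with expected error $D/n$ in the realizable setting can be turned into an agnostic learner with excess error $O\big(\sqrt{\tau(D+\ln(1/\delta))/n}+(D+\ln(1/\delta))/n\big)$ that returns one of the original learner's own outputs. This gives an optimal proper agnostic learner for halfspaces. We also determine the worst-case proper agnostic rate for classes with dual Helly number $k$, where $d$ is replaced by $d\ln k$. Finally, we show that empirical risk minimization over halfspaces is itself optimal unless $\tau$ is very small.

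## 1. Introduction

In agnostic PAC learning, a learner receives $n$ i.i.d. labeled examples from an unknown distribution $P$ over $\mathcal X\times\{-1,1\}$. It must output a hypothesis $h$ with small error $\mathcal L(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. The benchmark is the best error $\tau=\inf_{c\in\mathcal C}\mathcal L(c)$ in a known concept class $\mathcal C$ of VC-dimension $d\ge1$, and $\mathcal L(h)-\tau$ is called the *excess error*. A distribution is *realizable* if some $c\in\mathcal C$ has error zero. A learner is *proper* if its output always lies in $\mathcal C$.

The standard proper learner is empirical risk minimization (ERM). With probability $1-\delta$, its excess error is [21, 18]
$$O\left(\sqrt{\frac{\tau\,(d\ln(1/\tau)+\ln(1/\delta))}{n}}+\frac{d\ln(n/d)+\ln(1/\delta)}{n}\right).\tag{1}$$
For $\tau$ bounded away from $1/2$, the lower bound for arbitrary learners [7, 9] is instead of order
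$$\sqrt{\frac{\tau\,(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}.\tag{2}$$
Hanneke [11] attained (2) for $\tau=0$. Hanneke, Larsen and Zhivotovskiy [12] attained it for all but very small $\tau$, and Asilis, Høgsgaard and Velegkas [4] made progress on the remaining range. Mathiasen, Qian and Zhivotovskiy [20] recently attained it for every $\tau$; see also Zou [22] for partial concept classes. All these learners are improper. This is unavoidable in general, since there are classes on which every proper learner pays the factor $\sqrt{\ln(1/\tau)}$ in (1) [12].

This leaves the question of which classes do admit an optimal proper learner. Bousquet, Hanneke, Moran and Zhivotovskiy [6] studied it in the realizable setting. They proved that the support vector machine (SVM) is optimal for halfspaces. They also identified the relevant parameter for general classes. The *dual Helly number* of $\mathcal C$ is the least $k$ such that every set of labeled examples that no concept fits has a subset of size at most $k$ that no concept fits. When it is finite, they obtain proper error $O(k^2(d\ln k+\ln(1/\delta))/n)$.

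These arguments need a concept that fits the data. To our knowledge, no proper learner has been shown to improve on (1) for general $\tau$, even for halfspaces.

**Our Contribution.** We give a reduction from the agnostic to the realizable setting that loses only a constant factor and preserves properness. Say that a possibly randomized learner $\mathcal A$ has *rate* $D\ge1$ if its expected error on $m$ examples is at most $D/m$, for every $m\ge1$ and every realizable distribution. Let $\mathcal H$ be the set of hypotheses that $\mathcal A$ can output. On an empty or unrealizable input, $\mathcal A$ may return any member of $\mathcal H$.

**Theorem 1.** *There is a universal constant $a>0$ with the following property. If $\mathcal A$ has rate $D$, then for every $n$ and $0<\delta<1$ there is a randomized learner whose output $\hat h$ always lies in $\mathcal H$ and which, for every distribution $P$, satisfies with probability at least $1-\delta$*
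$$\mathcal L(\hat h)\le\tau+a\left(\sqrt{\frac{\tau\,(D+\ln(1/\delta))}{n}}+\frac{D+\ln(1/\delta)}{n}\right).\tag{3}$$

The learner uses $\mathcal A$ as a black box. It is given $D$ and $\delta$, but not $\tau$.

For halfspaces in $\mathbb R^d$, which we take to include the two constant classifiers, SVM has realizable error $O((d+\ln(1/\delta))/m)$ with probability $1-\delta$, for every $\delta$ [6]. It therefore has rate $O(d)$, and we match (2).

**Corollary 1.** *Halfspaces in $\mathbb R^d$ have a proper agnostic learner satisfying (3) with $D=O(d)$.*

For general classes we find the exact worst-case dependence on the dual Helly number.

**Theorem 2.** *Every class with VC-dimension $d$ and dual Helly number at most $k$, where $k\ge2$, has a proper agnostic learner satisfying (3) with $D=O(d\ln k)$.*

*Conversely, for all $d\ge1$ and $k\ge256$ there is a class with these parameters for which the following holds. If $0\le\tau\le1/(4k)$ and $n\ge kd\ln k$, then for every proper learner there is a distribution with optimal error $\tau$ on which, with probability at least $1/2$, the excess error is at least*
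$$\frac1{128}\left(\sqrt{\frac{\tau d\ln k}{n}}+\frac{d\ln k}{n}\right).$$

Following [6], call a class *closed* if every set of examples that no concept fits has a finite subset that no concept fits. A closed class with infinite dual Helly number has no proper learner with error $O(1/n)$, even for $\tau=0$ [6]. Hence a closed VC class has a proper learner with excess error $O(\sqrt{\tau/n}+1/n)$ if and only if its dual Helly number is finite. Here the constants may depend on the class and on $\delta$.

Our last result shows that the mere existence of a good proper realizable learner removes the factor $\ln(1/\tau)$ from the guarantee for ERM.

**Theorem 3.** *There is a universal constant $a>0$ with the following property. Suppose that $\mathcal C$ has VC-dimension $d$ and a proper learner of rate $D$, and let $n\ge d$. With probability at least $1-\delta$, every empirical risk minimizer $\hat h$ satisfies*
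$$\mathcal L(\hat h)\le\tau+a\left(\sqrt{\frac{\tau\,(D+\ln(1/\delta))}{n}}+\frac{D+d\ln(en/d)+\ln(1/\delta)}{n}\right).$$

In particular, every ERM over halfspaces is optimal once $\tau\ge d\ln^2(en/d)/n$.

Section 2 explains the ideas behind the proofs. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, and Section 6 discusses what remains open.

## 2. Proof overview

For a hypothesis $h$, let $E_h=\{(x,y):h(x)\ne y\}$, so that $\mathcal L(h)=P(E_h)$. The *distance* between two sets of examples is the $P$-measure of their symmetric difference. The distance between two hypotheses is that between their error sets. We write $\lesssim$ for inequality up to a universal constant, and we make the usual measurability assumptions. In this overview, $T$ is the error set of an optimal concept, and we call the examples in $T$ *noisy*.

**Earlier Reductions.** Hopkins, Kane, Lovett and Mahajan [15] run a realizable learner on all labelings of a sample that the class can produce, and select among the outputs on fresh data. Hanneke, Meng and Shaeiri [13] give a related reduction that enumerates subsets of the sample. Both preserve properness, but the enumeration is costly.

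To see the cost, suppose we only want error $O(\tau)$. We need $m\approx D/\tau$ examples, of which about $D$ are noisy. Guessing the noisy ones takes $\binom mD\approx\exp(D\ln(1/\tau))$ attempts. Selecting among that many candidates brings back the logarithm in (1).

**A Tree of Bags.** It is enough to miss the noisy examples, without identifying them. A *bag* that keeps each example with probability $1/2$ misses all of them with probability about $2^{-D}$. Conditioned on this, it is a noise-free i.i.d. sample. Drawing samples until one is clean is an old device [10, 16]. Here it gives a list of only $2^{O(D)}$ candidates, one of which has $P(E_h\setminus T)\le\tau$.

To reach $P(E_h\setminus T)\le r$ for $r\ll\tau$, we need $D/r$ examples, and too many of those are noisy to miss by chance. Suppose, however, that we already have a hypothesis whose error set $E$ is within distance $O(r)$ of $T$. We first discard the examples in $E$. This leaves $O(D)$ noisy examples, which a bag can miss. It also removes $O(D)$ clean examples, which we must put back. We can afford to guess these, because they lie among only $O(\tau D/r)$ discarded examples. Halving the scale thus costs a branching factor of $\exp(O(D\ln(2\tau/r)))$.

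The realizable learner only controls $E_h\setminus T$, whereas the next step needs control of $E_h\triangle T$. The two are linked by the identity
$$P(E_h\triangle T)=2P(E_h\setminus T)+P(T)-\mathcal L(h).\tag{4}$$
So if $P(E_h\setminus T)\le r$, then either $h$ is already as good as the best concept, or $E_h$ is within distance $2r$ of $T$ and we can continue.

Repeating the step gives a tree of candidates. On the successful path, the edge at depth $j$ has length about $\tau2^{-j}$. The logarithm of the number of nodes at depth $j$ is $D$ times a polynomial in $j$. We estimate errors edge by edge, as in chaining [8] (see also Long [19]), and the estimation errors sum to $O(\sqrt{\tau D/n})$.

**The Dual Helly Number and ERM.** For Theorem 2 we need a proper realizable learner of rate $O(d\ln k)$. We take a vote over bags that all contain some randomly pinned examples, and project the vote onto $\mathcal C$. Hypercontractivity confines nearly all mistakes to a set of $d\cdot\mathrm{poly}(k)$ examples that does not depend on the pins. Inside so small a set, fitting the pinned examples leaves only $O(d\ln k)$ mistakes.

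For Theorem 3 we use (4) again. It shows that a proper learner can approximately identify any near-optimal concept from a sample with that concept's errors removed. Such a sample carries little information, so there are few well-separated near-optimal concepts.

## 3. Realizable learners give optimal agnostic learners

Fix $c\in\mathcal C$ with $\mathcal L(c)\le\tau+1/n$, and put $T=E_c$. Replacing $\tau$ by $\mathcal L(c)$ in (3) only affects the constant $a$, so in this section we write $\tau=P(T)$. Let
$$K=D+\ln(32/\delta),\qquad N=\lfloor n/4\rfloor,$$
and split the data into four parts of size $N$. Let $\beta\ge16$ be the universal constant chosen in Section 3.3. We may assume $N\ge\beta K$, since otherwise (3) is trivial for large $a$.

The learner has two stages. The first finds a hypothesis and a bound on its error that is of the right order.

**Lemma 1.** *From the first two parts one can compute $h_0\in\mathcal H$ and $\rho\in[K/N,1]$ such that, with probability at least $1-18e^{-K}$,*
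$$\mathcal L(h_0)\le\rho\lesssim\tau+K/N.$$

The second stage improves this hypothesis.

**Lemma 2.** *Let $h_0\in\mathcal H$ and $\rho\in[K/N,1]$ be fixed, with $\mathcal L(h_0)\le\rho$. From these and the last two parts one can compute $\hat h\in\mathcal H$ such that, with probability at least $1-14e^{-K}$,*
$$\mathcal L(\hat h)-\tau\lesssim\sqrt{\rho K/N}.$$

The theorem follows at once from these two lemmas.

*Proof of Theorem 1.* Apply Lemma 2 conditionally on the output of Lemma 1. The total failure probability is at most $32e^{-K}\le\delta$. When both stages succeed,
$$\mathcal L(\hat h)-\tau\lesssim\sqrt{(\tau+K/N)K/N}\le\sqrt{\tau K/N}+K/N.$$
Since $D\ge1$, we have $K\lesssim D+\ln(1/\delta)$, and (3) follows. ∎

### 3.1 Finding a Root

Both stages use the same two tools. The first generates candidates and is constructed in Section 3.3.

**Lemma 3.** *Let $0<r\le\rho\le1$ and $s\ge D$, and let $E$ be either empty or the error set of a fixed hypothesis. There is a procedure $\mathrm{Refine}(E,r,\rho,s)$ that reads $\lceil\beta s/r\rceil$ i.i.d. examples from $P$ and returns a non-empty list $H$ of members of $\mathcal H$ with the following properties.*

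1. *Always, $\ln|H|\lesssim s\ln(2\rho/r)$.*
2. *If $\tau\le\rho$ and $P(E\triangle T)\le4r$, then with probability at least $1-11e^{-s}$ some $h\in H$ has $P(E_h\setminus T)\le r$.*

The second tool is an upper estimate for a difference of errors. For a validation sample of size $N$ with empirical measure $\hat P$, define
$$W(E,F,u)=\hat P(E)-\hat P(F)+2\sqrt{\frac{\hat P(E\triangle F)\,u}{N}}+\frac{5u}{N}.$$

**Lemma 4.** *For every sample size $N$, all fixed sets $E,F$ and every $u>0$, with probability at least $1-4e^{-u}$,*
$$0\le W(E,F,u)-\big(P(E)-P(F)\big)\le4\sqrt{\frac{P(E\triangle F)\,u}{N}}+\frac{10u}{N}.$$

This is a form of Bernstein's inequality, and we verify it in the appendix.

*Proof of Lemma 1.* Let $r_*=2^{-l}$, where $l\ge0$ is the largest integer with $2^{-l}\ge\beta K/N$. Then $r_*<2\beta K/N$. For $i=0,\dots,l$, compute
$$H_i=\mathrm{Refine}(\emptyset,\,2^ir_*,\,2^ir_*,\,K)$$
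on a prefix of the first part. Put $u_i=K+i+\ln|H_i|$, so that $u_i\lesssim K+i$.

Using the second part, give each $h\in H_i$ the score $W(E_h,\emptyset,u_i)$. Let $h_0$ have the smallest score over all lists, and let $\rho$ be the minimum of that score and $1$. Every score is at least $5K/N$, so $\rho\in[K/N,1]$.

Conditioned on the lists, Lemma 4 holds for all candidates except with probability $\sum_i4e^{-K-i}\le7e^{-K}$. In that case $\mathcal L(h_0)\le\rho$.

For the upper bound on $\rho$, let $i$ be the smallest index with $r:=2^ir_*\ge\tau$. Then $r\le2\tau+r_*$. By Lemma 3, except with probability $11e^{-K}$, some $h\in H_i$ has $\mathcal L(h)\le\tau+r\le2r$. Moreover $u_i/N\lesssim2^iK/N\le r$. By Lemma 4, the score of this $h$ is $\lesssim r\lesssim\tau+K/N$. ∎

### 3.2 Growing the Tree

*Proof of Lemma 2.* Put $r_j=\rho2^{-j}$ and $m_j=\lceil\beta(K+j)/r_j\rceil$. Let $J\ge0$ be the largest integer with $m_1+\dots+m_J\le N$. Cut disjoint blocks of sizes $m_1,\dots,m_J$ from the third part.

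Build a tree with root $h_0$. For $j=1,\dots,J$, the children of a node $h$ at depth $j-1$ are the entries of
$$\mathrm{Refine}(E_h,\,r_j,\,\rho,\,K+j),$$
run on block $j$ with fresh random coins. Let $M_j$ be the number of nodes at depth $j$, and put $u_j=K+j+\ln M_j$. The first property in Lemma 3 gives
$$u_j\lesssim K+j+\sum_{i=1}^j(K+i)(i+1)\lesssim K(j+1)^3.\tag{5}$$

Use the fourth part for validation. A node with root path $h_0,\dots,h_q$ receives the score
$$\sum_{j=0}^qW(E_{h_j},E_{h_{j-1}},u_j),\qquad\text{where }E_{h_{-1}}:=\emptyset.$$
The output $\hat h$ is a node of smallest score. Internal nodes are eligible as well as leaves.

**Scores are upper bounds.** Conditioned on the tree, Lemma 4 holds for the root and for all edges except with probability $\sum_{j\ge0}4M_je^{-u_j}\le7e^{-K}$. Assume that it does. The differences of errors telescope, so every node has error at most its score. It remains to exhibit one node with a small score.

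**A good path.** We claim that, except with probability $7e^{-K}$, the tree contains a root path $h_0,\dots,h_q$ such that

- (i) $P(E_{h_j}\setminus T)\le r_j$ for all $j\le q$;
- (ii) $\mathcal L(h_j)>\tau$ for all $j<q$;
- (iii) $q=J$ or $\mathcal L(h_q)\le\tau$.

The root satisfies (i) because $\mathcal L(h_0)\le\rho$. Suppose that $h_0,\dots,h_{j-1}$ have been chosen, that $j\le J$, and that all of them have error above $\tau$. Then $\tau<\mathcal L(h_0)\le\rho$, and (4) gives $P(E_{h_{j-1}}\triangle T)\le2r_{j-1}=4r_j$. The node $h_{j-1}$ depends only on earlier blocks and coins. Lemma 3 therefore provides a child satisfying (i), except with probability $11e^{-K-j}$. Let $h_j$ be the first such child, and stop as soon as (iii) holds. The failure probabilities sum to at most $7e^{-K}$, which proves the claim.

**The score of the path.** Let $g=\max\{0,\tau-\mathcal L(h_q)\}$. By (i) and (iii),
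$$\mathcal L(h_q)+g\le\tau+r_J.$$
By (4), (i) and (ii), the distance from $E_{h_j}$ to $T$ is at most $2r_j$ for $j<q$, and at most $2r_q+g$ for $j=q$. Hence
$$P(E_{h_j}\triangle E_{h_{j-1}})\le6r_j+g\cdot\mathbf 1\{j=q\}.$$
This also holds for $j=0$, where the left side is $\mathcal L(h_0)\le r_0$. We apply Lemma 4 along the path and use $4\sqrt{gx}\le g+4x$. The score of $h_q$ is then at most
$$\tau+r_J+4\sum_{j=0}^J\sqrt{\frac{6r_ju_j}{N}}+14\sum_{j=0}^J\frac{u_j}{N}.\tag{6}$$

We bound the last three terms. Put $x=\rho N/K\ge1$. By maximality of $J$,
$$N<\sum_{j=1}^{J+1}m_j\le\sum_{j=1}^{J+1}\frac{2\beta(K+j)2^j}{\rho}\lesssim\frac{K4^J}{\rho}.$$
Thus $r_J\lesssim\rho/\sqrt x=\sqrt{\rho K/N}$. By (5), the first sum in (6) is
$$\lesssim\sqrt{\rho K/N}\,\sum_{j\ge0}2^{-j/2}(j+1)^{3/2}\lesssim\sqrt{\rho K/N}.$$
Finally, $2^J\le x$. This is trivial for $J=0$ and follows from $m_J\le N$ otherwise. So the second sum is $\lesssim K(J+1)^4/N\lesssim K\sqrt x/N=\sqrt{\rho K/N}$. ∎

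### 3.3 Drawing the Bags

It remains to construct $\mathrm{Refine}$. We first replace $\mathcal A$ by a version that succeeds with high probability.

**Lemma 5.** *There is a universal constant $\beta_0$ such that for every $s\ge D$ there is a learner $\mathcal A_s$ with outputs in $\mathcal H$ and the following guarantee. Given $m\ge1$ examples from a realizable distribution, its error is at most $\beta_0s/m$ with probability at least $1-7e^{-s}$.*

The proof combines known techniques and is given in the appendix. Set $\beta=\max\{16,4\beta_0\}$.

> **Algorithm 1:** $\mathrm{Refine}(E,r,\rho,s)$
>
> 1. Read $m=\lceil\beta s/r\rceil$ examples $z_1,\dots,z_m$. Put $b=\lceil17\beta s\rceil$ and $I=\{i:z_i\in E\}$.
> 2. If $|I|>2b\rho/r$, return the list whose only entry is $\mathcal A(\emptyset)$.
> 3. For every $R\subseteq I$ with $|R|\le b$, repeat the following $\lceil s2^b\rceil$ times. Form a bag by keeping each index of $([m]\setminus I)\cup R$ independently with probability $1/2$. Run $\mathcal A_s$ on the bag and append its output to the list.
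> 4. Return the list.

*Proof of Lemma 3.* Step 3 considers at most $(2e\rho/r)^b$ sets $R$. The list therefore has at most $(2e\rho/r)^b\lceil s2^b\rceil$ entries, which proves the first property.

Now assume $\tau\le\rho$ and $P(E\triangle T)\le4r$. Then $P(E)\le5\rho$. Note also that $m\le2\beta s/r$. A binomial variable with mean $\mu$ exceeds $2\mu+s$ with probability at most $e^{-s}$. So, except with probability $2e^{-s}$,
$$|\{i:z_i\in E\triangle T\}|\le b\qquad\text{and}\qquad|I|\le21\beta s\rho/r\le2b\rho/r.\tag{7}$$

Condition on examples satisfying (7). Step 3 then considers the set $R^*=\{i:z_i\in E\setminus T\}$. The pool from which its bags are drawn is
$$([m]\setminus I)\cup R^*=\{i:z_i\notin T\}\ \cup\ \{i:z_i\in T\setminus E\}.$$
Call such a bag *clean* if it avoids the second set on the right. That set has at most $b$ elements, so each bag is clean with probability at least $2^{-b}$. The probability that none is clean is at most $(1-2^{-b})^{s2^b}\le e^{-s}$.

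Whether a bag is clean does not depend on its coins for the first set. Hence the first clean bag, when it exists, has the same conditional distribution as an *ideal bag*, which keeps each index of $\{i:z_i\notin T\}$ independently with probability $1/2$. The total failure probability is therefore at most $3e^{-s}$ plus the unconditional probability that $\mathcal A_s$, run on an ideal bag, returns an $h$ with $P(E_h\setminus T)>r$.

If $1-\tau\le r$, the latter probability is zero. Otherwise, the size of the ideal bag is binomial with mean $m(1-\tau)/2\ge8s$. By a Chernoff bound, the size is at least $m(1-\tau)/4$ except with probability $e^{-s}$. Given its size, the ideal bag is an i.i.d. sample from the realizable distribution $Q=P(\,\cdot\mid T^c)$. By Lemma 5, except with probability $7e^{-s}$,
$$P(E_h\setminus T)=(1-\tau)\,Q(E_h)\le(1-\tau)\cdot\frac{4\beta_0s}{m(1-\tau)}\le r.$$
The failure probabilities sum to $11e^{-s}$. ∎

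## 4. The dual Helly number costs a logarithm

The upper bound in Theorem 2 follows by applying Theorem 1 to the learner in the next lemma.

**Lemma 6.** *A class with VC-dimension $d$ and dual Helly number at most $k$, where $k\ge2$, has a proper learner of rate $O(d\ln k)$.*

### 4.1 Bagging with Pins

We use the projection step of [6]. Given a finite multiset of concepts, called *voters*, consider all labeled examples on which less than a $1/k$ fraction of the voters err. By a union bound, any $k$ of these examples are fitted by a single voter. By the definition of the dual Helly number, some concept fits all of them. Fix one such concept for each multiset, and call it the *projection*.

As in Larsen's analysis of bagging [17], we study the margin of a vote over all possible bags. As in [2], we group examples by the probability that a voter errs on them.

Given realizable examples $z_1,\dots,z_m$ and $\sigma\in\{-1,1\}^m$, let $h_\sigma$ be the output of a fixed ERM on the examples with $\sigma_i=1$. The learner draws independent variables $\omega_1,\dots,\omega_m$, each equal to $1$, $-1$ and $0$ with probabilities $1/6$, $1/6$ and $2/3$. We say that example $i$ is *pinned in* if $\omega_i=1$ and *pinned out* if $\omega_i=-1$. The voters are the $h_\sigma$ for all $\sigma$ that agree with the non-zero entries of $\omega$. The learner outputs their projection $h$.

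*Proof of Lemma 6.* Fix the examples. We first show that the expected number of them on which $h$ errs is $\lesssim d\ln k$.

**Mistakes inside a small set.** Fix $I\subseteq[m]$, and put $y=\max\{1,|I|/d\}$. By Sauer's lemma, the concepts have at most $(ey)^d$ different error patterns on $I$. Mark each index independently with probability at least $1/6$. The probability that some pattern of size at least $t$ has no marked index is at most $(ey)^de^{-t/6}$. Integrating over $t$ gives
$$\mathbb E\big[\text{size of the largest pattern on }I\text{ with no marked index}\big]\le12d\ln(ey).\tag{8}$$

**Few examples are often misclassified.** Let $f_i(\sigma)=\mathbf 1\{z_i\in E_{h_\sigma}\}$, and let $q_i$ be its mean for uniform $\sigma$. For $0<\theta\le1$, put $I_\theta=\{i:q_i\ge\theta\}$. The concept $h_\sigma$ never errs on an index with $\sigma_i=1$. Applying (8) to $I_\theta$ gives $\theta|I_\theta|\le12d\ln(ey)\le36dy^{1/3}$, and therefore
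$$|I_\theta|\le216\,d\,\theta^{-3/2}.$$
Splitting the values $q_i<\theta$ into dyadic ranges, we obtain
$$\sum_{i\notin I_\theta}q_i^2\le\sum_{j\ge0}(\theta2^{-j})^2\,|I_{\theta2^{-j-1}}|\lesssim d\sqrt\theta.\tag{9}$$

**Pins rarely make a rare mistake common.** Identify $f_i$ with its multilinear extension. Then $f_i(\omega)$ is exactly the fraction of voters that err on $z_i$. Every multilinear polynomial $f$ satisfies the following version of Bonami's inequality [5]:
$$\mathbb E_\omega f(\omega)^4\le\big(\mathbb E_\sigma f(\sigma)^2\big)^2.\tag{10}$$
To verify it, write $f=A+\omega_mB$, where $A$ and $B$ do not involve the last variable. Since $\mathbb E\omega_m^2=\mathbb E\omega_m^4=1/3$ and the odd moments vanish,
$$\mathbb E_\omega f^4=\mathbb E_\omega A^4+2\,\mathbb E_\omega A^2B^2+\tfrac13\mathbb E_\omega B^4\le\Big(\sqrt{\mathbb E_\omega A^4}+\sqrt{\mathbb E_\omega B^4}\Big)^2.$$
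By induction on $m$, this is at most $(\mathbb E_\sigma A^2+\mathbb E_\sigma B^2)^2=(\mathbb E_\sigma f^2)^2$.

The projection can err on $z_i$ only if $f_i(\omega)\ge1/k$. By (10) and Markov's inequality, this has probability at most $k^4q_i^2$.

**Counting the mistakes.** Take $\theta=k^{-8}$. By (9), the expected number of mistakes outside $I_\theta$ is $\lesssim d$. The set $I_\theta$ does not depend on $\omega$ and has size at most $216\,dk^{12}$. All voters fit the pinned-in examples, so $h$ fits them too. By (8), the expected number of mistakes inside $I_\theta$ is $\lesssim d\ln k$.

Now let the examples be i.i.d. from a realizable distribution $Q$, and let $G$ be the number of pinned-out examples. The learner never reads these, so its expected number of mistakes on them is $\mathbb E[G\cdot Q(E_h)]$. Consequently,
$$\mathbb E\,Q(E_h)\le\frac{12}{m}\,\mathbb E[G\cdot Q(E_h)]+\Pr[G<m/12]\lesssim\frac{d\ln k}{m}+e^{-m/48}\lesssim\frac{d\ln k}{m}.\qquad∎$$

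### 4.2 A Matching Lower Bound

We use Fano's inequality in the following standard form. Let $v$ be a random parameter, and let the observation have distribution $P_v$, where $\mathrm{KL}(P_v\|Q)\le\kappa$ for every $v$. Consider an event that has probability at most $p_0<1$ when the observation is instead drawn from $Q$, independently of $v$. Then its true probability $p$ satisfies
$$p\ln(1/p_0)\le\kappa+\ln2.\tag{11}$$

As in the lower bounds of [6, 12], we force a proper learner to search for the lightest points of the domain.

*Proof of the lower bound in Theorem 2.* Let $\mathcal X=([d]\times[k])\cup\{\bot\}$. For $v\in[k]^d$, let $c_v$ be positive exactly on the points $(i,v_i)$. This class has VC-dimension $d$. The minimal sets that no concept fits have size at most two, except for an entire row $\{i\}\times[k]$ labeled negative. The dual Helly number is thus $k$.

Put $y=d\ln k/(32n)$ and $\varepsilon=\max\{\sqrt{\tau y},y\}$. Then $\varepsilon\le1/(4k)$. All our distributions give every point the label $-1$. Let $Q$ put mass $(\tau+\varepsilon)/d$ on each point of $[d]\times[k]$. The remaining mass, which is at least $1/2$, goes to $\bot$. Obtain $P_v$ from $Q$ by moving mass $\varepsilon/d$ from each point $(i,v_i)$ to $\bot$.

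Under $P_v$, the optimal error is $\tau$. The excess error of $c_w$ is $\varepsilon/d$ times the number of coordinates in which $w$ and $v$ differ. Furthermore,
$$\mathrm{KL}(P_v\|Q)\le\chi^2(P_v\|Q)\le\frac{\varepsilon^2}{\tau+\varepsilon}+2\varepsilon^2\le\frac{2\varepsilon^2}{\tau+\varepsilon}\le2y.$$

Choose $v$ uniformly, and consider the event that the learner's output agrees with $v$ in at least $d/2$ coordinates. For data from $Q^n$, this has probability at most $2^dk^{-d/2}\le k^{-3d/8}$. By (11), its true probability is at most
$$\frac{(d\ln k)/16+\ln2}{(3d\ln k)/8}\le\frac16+\frac13=\frac12.$$
So for some $v$, the excess error is at least $\varepsilon/2$ with probability at least $1/2$. Since $\varepsilon/2\ge(\sqrt{\tau y}+y)/4$, the stated bound follows. ∎

## 5. ERM has the optimal leading term

In this section, $\tau=\inf_{c\in\mathcal C}\mathcal L(c)$ again, and $\mathcal C$ has a proper learner $\mathcal A$ of rate $D$. When $\tau>0$, put $r_j=\tau2^{-j}$ and $\mathcal C_j=\{c\in\mathcal C:\mathcal L(c)\le\tau+r_j\}$. Theorem 3 rests on a covering bound for these sets that does not involve $\ln(1/\tau)$.

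**Lemma 7.** *If $\tau>0$, then for each $j\ge0$ there is a set $\mathcal N_j\subseteq\mathcal C_j$ with $\ln|\mathcal N_j|\lesssim D(j+1)^2$ such that every member of $\mathcal C_j$ is within distance $6r_j$ of a member of $\mathcal N_j$.*

We first derive the theorem and then prove the lemma.

*Proof of Theorem 3.* Let $\Delta(h)$ be the true error of $h$ minus its training error. Put $K=D+\ln(8/\delta)$ and $V=d\ln(en/d)+\ln(16/\delta)$.

The relative deviation inequality of Vapnik and Chervonenkis [21] concerns a family of sets with growth function $\Pi$. It states that, with probability $1-\delta/2$, the empirical measure of every member $E$ differs from $P(E)$ by $\lesssim\sqrt{P(E)w/n}+w/n$, where $w=\ln(16\,\Pi(2n)/\delta)$. We apply it to the sets $E_h\setminus E_{h'}$, for which $\Pi(2n)\le(2en/d)^{2d}$. This gives, for all $h,h'\in\mathcal C$,
$$|\Delta(h)-\Delta(h')|\lesssim\sqrt{P(E_h\triangle E_{h'})\,V/n}+V/n.\tag{12}$$

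If $\tau>0$, link each member of $\mathcal N_j$, $j\ge1$, to a member of $\mathcal N_{j-1}$ within distance $12r_j$. Link each member of $\mathcal N_0$ to the empty error set, which is within distance $2r_0$. Apply Bernstein's inequality to every link at level $j$, with failure probability $2e^{-K-j}/|\mathcal N_j|$, and sum along the links. With probability at least $1-\delta/2$, for all $j$ and all $h\in\mathcal N_j$,
$$|\Delta(h)|\lesssim\sum_{i=0}^j\left(\sqrt{\frac{r_iK(i+1)^2}{n}}+\frac{K(i+1)^2}{n}\right)\lesssim\sqrt{\frac{\tau K}{n}}+\frac{K(j+1)^3}{n}.\tag{13}$$

Assume these bounds hold, and let $\varepsilon=\mathcal L(\hat h)-\tau$. We may assume $\varepsilon\ge K/n$. Choose $c\in\mathcal C$ with $\mathcal L(c)\le\tau+\varepsilon/2$. Since $\hat h$ minimizes the training error,
$$\varepsilon/2\le\Delta(\hat h)-\Delta(c).$$
If $\varepsilon>\tau$, then $\hat h$ and $c$ are within distance $4\varepsilon$, and (12) gives $\varepsilon\lesssim V/n$.

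Otherwise, choose $j$ with $r_j/2<\varepsilon\le r_j$. Both $\hat h$ and $c$ lie in $\mathcal C_j$, so both are within distance $12\varepsilon$ of $\mathcal N_j$. Also, $(j+1)^3\lesssim2^{j/2}\le\sqrt{\tau/\varepsilon}\le\sqrt{\tau n/K}$. Combining (12) and (13),
$$\varepsilon\lesssim\sqrt{\tau K/n}+\sqrt{\varepsilon V/n}+V/n.$$
Solving for $\varepsilon$ gives $\varepsilon\lesssim\sqrt{\tau K/n}+V/n$. ∎

*Proof of Lemma 7.* Write $r=r_j$, and fix a set $F$ with $P(F)\le2\tau$. Let $\mathcal S\subseteq\mathcal C_j$ be a finite family whose error sets are within distance $12r$ of $F$ and pairwise more than $6r$ apart. We claim that
$$\ln|\mathcal S|\lesssim D(j+1).\tag{14}$$

Choose $c\in\mathcal S$ uniformly, and put $\lambda=4D/r$. Observe a Poisson process whose intensity is $\lambda P$ restricted to the complement of $E_c$. Let $h$ be the output of $\mathcal A$ on the observed points, listed in random order.

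The number $M$ of points is Poisson with mean $\lambda(1-\mathcal L(c))$. Given $M$, the points are i.i.d. from a realizable distribution, on which $h$ has expected error at most $2D/(M+1)$. Using $\mathbb E[M]\cdot\mathbb E[1/(M+1)]\le1$, we get
$$\mathbb E\,P(E_h\setminus E_c)\le2D/\lambda=r/2.$$
So $P(E_h\setminus E_c)\le r$ with probability at least $1/2$. Since $\mathcal A$ is proper, $\mathcal L(h)\ge\tau\ge\mathcal L(c)-r$. By (4), $h$ is then within distance $3r$ of $c$. No hypothesis is this close to two members of $\mathcal S$, so $c$ can be recovered with probability at least $1/2$.

Compare the observation with a Poisson process of intensity $\lambda P$ outside $F$ and $2^{-j}\lambda P$ on $F$. Two Poisson processes whose intensities have densities $p$ and $q$ with respect to $\lambda P$ have divergence $\lambda\int(p\ln(p/q)-p+q)\,dP$. In our case this is at most
$$\lambda\Big(P(E_c\setminus F)+j\,P(F\setminus E_c)+2^{-j}P(F)\Big)\le14\lambda r(j+1)=56D(j+1).$$
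Inequality (11) with $p_0=1/|\mathcal S|$ now proves (14).

We construct $\mathcal N_j$ by induction, as a maximal subset of $\mathcal C_j$ with pairwise distances above $6r_j$. For $j=0$, apply (14) with $F=\emptyset$. For $j\ge1$, every member of $\mathcal C_j$ is within distance $12r_j$ of some member of $\mathcal N_{j-1}$. Applying (14) around each of those members shows that every separated subset of $\mathcal C_j$ has size at most $|\mathcal N_{j-1}|\,e^{O(D(j+1))}$. A maximal one therefore exists, covers $\mathcal C_j$, and has the claimed size. ∎

## 6. Conclusion

We have shown that an optimal proper learner for the realizable setting yields an optimal proper learner at every noise level. In particular, halfspaces are properly learnable at the optimal agnostic rate. For classes with dual Helly number $k$, the worst-case price of properness is to replace $d$ by $d\ln k$.

The proof of Theorem 1 refers to hypotheses only through their error sets. It therefore applies unchanged to any loss with values in $\{0,1\}$, including multiclass classification. With the one-inclusion graph predictor [14] as $\mathcal A$, it also gives another proof of the improper bound of [20] when $\delta$ is known.

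Our result is statistical. The tree may have $\exp(O((D+\ln(1/\delta))\ln^3n))$ nodes, and we have made no attempt to optimize constants. It would be interesting to attain (3) properly with polynomially many calls to an ERM oracle, or with a learner that is not given $\delta$.

## A. Deferred Proofs

*Proof of Lemma 4.* Put $x=u/N$, $p=P(E\triangle F)$ and $\hat p=\hat P(E\triangle F)$. The functions $\mathbf 1_E-\mathbf 1_F$ and $\mathbf 1_{E\triangle F}$ both have variance at most $p$. By Bernstein's inequality, with probability at least $1-4e^{-u}$ we have both
$$\big|\hat P(E)-\hat P(F)-P(E)+P(F)\big|\le\sqrt{2px}+2x$$
and
$$|\hat p-p|\le\sqrt{2px}+x\le p/2+2x.$$
The second bound gives $p\le2\hat p+4x$. Hence $\sqrt{2px}+2x\le2\sqrt{\hat px}+5x$, which proves the lower bound. It also gives $\hat p\le3p/2+2x$. Hence $\sqrt{2px}+2\sqrt{\hat px}+7x\le4\sqrt{px}+10x$, which proves the upper bound. ∎

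*Proof of Lemma 5.* We use the folklore bootstrap conversion to a leave-one-out guarantee (see [3]), followed by the two martingales of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. Let $Q$ be the realizable distribution. We may assume $m\ge3$, since otherwise the claim is trivial for $\beta_0\ge3$.

For a sample $S$, let $\phi(S,z)$ be the probability that $\mathcal A$ errs on $z$ when run on $|S|$ uniform draws with replacement from $S$. This does not depend on the order of $S$.

Let $S=(z_1,\dots,z_{i+1})$ be fitted by some concept, and apply the rate guarantee to $i$ draws from the uniform distribution on $S$. Each index $j$ is missed with probability $(1-1/(i+1))^i\ge1/e$. Conditioned on that, the draws are uniform on the sample $S^{-j}$ with $z_j$ removed. Therefore
$$\frac1{i+1}\sum_{j=1}^{i+1}\phi(S^{-j},z_j)\le\frac{eD}{i}.\tag{15}$$

Now let $z_1,\dots,z_m$ be i.i.d. from $Q$, and put $l=\lfloor m/3\rfloor$. For $l\le i<2l$, let $S_i=(z_1,\dots,z_i)$ and define
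$$Y_i=\phi(S_i,z_{i+1}),\qquad\mu_i=\int\phi(S_i,z)\,dQ(z).$$

Condition on the multiset $\{z_1,\dots,z_{i+1}\}$ and on $z_{i+2},\dots,z_{2l}$. This determines every $Y_{i'}$ with $i'>i$. By (15), the conditional mean of $e^{Y_i}$ is at most $1+(e-1)eD/l\le e^{5D/l}$. Applying this for $i=l,\dots,2l-1$ in turn gives
$$\mathbb E\exp\Big(\sum_iY_i\Big)\le e^{5D}.$$
In the other direction, $\mathbb E[e^{-Y_i}\mid S_i]\le1-(1-1/e)\mu_i\le e^{-\mu_i/2}$, so
$$\mathbb E\exp\Big(\sum_i(\mu_i/2-Y_i)\Big)\le1.$$
By Markov's inequality, except with probability $2e^{-s}$,
$$\sum_i\mu_i\le2\Big(\sum_iY_i+s\Big)\le10D+4s\le14s.$$

The learner $\mathcal A_s$ generates $\lceil2s\rceil$ independent candidates. For each one, it picks $i\in\{l,\dots,2l-1\}$ uniformly and runs $\mathcal A$ on $i$ draws with replacement from $S_i$. On the event above, each candidate has error at most $28s/l$ with probability at least $1/2$. So some candidate does, except with probability $e^{-s}$.

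Finally, $\mathcal A_s$ uses $z_{2l+1},\dots,z_{3l}$ as a validation sample. It returns the candidate $h$ minimizing $W(E_h,\emptyset,u)$, where $u=s+\ln\lceil2s\rceil\le3s$. By Lemma 4 and a union bound, except with probability $4e^{-s}$ the selected candidate has error $\lesssim s/l\lesssim s/m$. The failure probabilities sum to $7e^{-s}$. ∎
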